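# On the bias of maximum variance unfolding with few neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Variance Unfolding is usually run with a handful of neighbors per point, while its theory asks for many more than $\log n$. We analyze the sparse regime when the underlying submanifold is isometric to a convex set. For surfaces, the large-sample bias with $k$ neighbors is $\exp(-k^{4+o(1)})$, although shortest-path distances in the same graph are off by at least order $k^{-2}$. Consequently, $(\log n)^{1/4+o(1)}$ neighbors are necessary and sufficient for a polynomial rate of convergence. The same upper bound holds in every dimension, and the bias is positive for every large fixed $k$.

## 1 Introduction

Most methods for nonlinear dimensionality reduction begin by joining nearby data points in a graph. Isomap (Tenenbaum et al., 2000) then embeds the shortest-path metric of that graph. Maximum Variance Unfolding (MVU) (Weinberger et al., 2004; Weinberger and Saul, 2006) treats the edges as cables and spreads the points as far apart as the cables allow. Each edge is a constraint in a semidefinite program, so there is a strong incentive to use few of them.

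In the standard model, $n$ points are drawn from a submanifold $M\subset\mathbb R^p$ that is isometric to a convex set $D\subset\mathbb R^d$, and points within distance $r$ are joined. The average degree is then proportional to $k=nr^d$. The goal is to recover the positions of the points in $D$ up to a rigid motion.

The known guarantees concern dense graphs. Bernstein et al. (2000) show that graph distances approximate geodesic distances when $r$ is much larger than the gaps in the sample, and Paprotny and Garcke (2012) relate MVU to these distances. Arias-Castro and Pelletier (2013) prove that MVU is consistent when $k\gg\log n$. They point to the practical importance of taking $r$ small, and leave open the rate of convergence of the solutions. Arias-Castro et al. (2020) obtain such a rate from the relative error of the graph distances. That error decays only polynomially in $k$, so a polynomial rate in $n$ then requires polynomially many neighbors. Arias-Castro and Chau (2023) get faster rates by replacing the graph with a reconstructed surface. Dubin et al. (2026) study the geometry of the graph itself at bounded degree. We know of no analysis of MVU below the connectivity threshold.

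In this paper we show that MVU is far more accurate than the graph distances suggest. In Section 2 we prove that its error is at most
$$\exp(-ck^4/\log^3k)+r^{1-o(1)}$$
once $k$ exceeds a constant. In Section 3 we prove that the error is at least
$$\exp(-Ck^{d+2}\log^{2d-1}k)-r .$$
For surfaces the two exponents agree. We also show there that graph distances have relative error at least of order $k^{-2/(d-1)}$ for fixed $k$, so an argument based on the Lipschitz constant of feasible embeddings cannot give our upper bound. Section 4 lists what remains open.

The mechanism is a loss of tension. Menshikov et al. (2002) show that randomly placed holes, however sparse, relax an infinite stretched membrane, and Connelly et al. (2001) treat a triangular lattice; see also Early and Volkov (2026). These works ask whether tension survives. We need to know how much a random geometric graph can be stretched when it does not.

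## 2 From dense to sparse neighborhood graphs

Let $G_r$ be the graph on $x_1,\dots,x_n\in\mathbb R^p$ with an edge when $|x_i-x_j|\le r$. In the sparse regime $G_r$ is disconnected, so we keep its largest component, with index set $V$.

**Discrete MVU.**
$$\text{Maximize}\quad \mathcal E(Y)=\frac1{|V|^2}\sum_{i,j\in V}|y_i-y_j|^2\quad\text{over }y_i\in\mathbb R^q,\ i\in V,$$
$$\text{subject to}\quad |y_i-y_j|\le|x_i-x_j|\quad\text{for every edge }ij .$$

Any $q\ge d$ is allowed, and no constant below depends on $q$. The choice $q=p$ is that of Arias-Castro and Pelletier (2013), and $q=n$ gives the semidefinite program.

**Isometry assumption.** We have $d\ge2$ and $M=\varphi(D)$, where $D\subset\mathbb R^d$ is compact and convex with nonempty interior. The map $\varphi:D\to\mathbb R^p$ is injective and $C^2$, and its differential is everywhere a linear isometry.

**Sampling assumption.** We have $x_i=\varphi(z_i)$, where the $z_i$ are independent with a continuous positive density $\rho$ on $D$. The number $k=nr^d$, which may depend on $n$, satisfies $k_0\le k\le\sqrt n$, where $k_0$ is a sufficiently large constant.

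The constants $k_0$, $C$ and $c$ depend only on $D$, $\varphi$ and $\rho$, and the last two may change from line to line. The geodesic distance between $x_i$ and $x_j$ is $|z_i-z_j|$. Since $\varphi$ maps segments to curves of bounded curvature and $\varphi^{-1}$ is Lipschitz, every edge satisfies
$$(1-Cr^2)|z_i-z_j|\le|x_i-x_j|\le|z_i-z_j|.\tag{1}$$
Pairs with $|z_i-z_j|\le r$ are edges, and for large $n$ all edges have $|z_i-z_j|\le2r$. With $Z=(z_i)_{i\in V}$, the configuration $(1-Cr^2)Z$ is feasible. We measure the error by
$$\Delta(Y)=\frac1{|V|^2}\sum_{i,j\in V}\Big||y_i-y_j|^2-|z_i-z_j|^2\Big| .$$

**Theorem 1.** *Fix $\gamma\in(0,1)$. Almost surely, for $n$ large enough, every solution $\hat Y$ of Discrete MVU satisfies*
$$\Delta(\hat Y)\le\exp(-ck^4/\log^3k)+r^{1-\gamma}.$$
*The same bound holds for $\min_\zeta|V|^{-1}\sum_{i\in V}|\hat y_i-\zeta(z_i)|^2$, where $\zeta$ ranges over the isometric maps from $\mathbb R^d$ into $\mathbb R^q$.*

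The proof occupies the rest of this section. Upper bounds for MVU come from nonnegative edge tensions in equilibrium (Connelly, 1982; Sun et al., 2006). We construct such tensions by lifting the sample to a convex function, and then use them to compare any feasible embedding with $Z$.

Here is an informal account of the exponent. The rim of a hole can carry tension only if its radius is at most about $kr$. In the plane, larger holes occur with probability about $e^{-k^2}$, so they are about $e^{k^2}r$ apart. Near each of them the tension can be made to vanish like the distance to the power $k^2$. The fraction of the tension that reaches a large hole is therefore about $(e^{k^2})^{-k^2}$.

### 2.1 Poissonization and concentration

We replace the sample by a Poisson process of intensity $nρ$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-3})$. The process has exactly $n$ points with probability at least $c/\sqrt n$. By the Borel–Cantelli lemma, it therefore suffices to prove our theorems w.h.p. in the Poisson model. Since $r\le n^{-1/(2d)}$, a factor $n^{o(1)}$ is also $r^{-o(1)}$.

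**Lemma 1.** *Let $\xi_u\in[0,1]$ be finitely many random variables indexed by points of $\mathbb R^d$, each determined by a (possibly marked) Poisson process within distance $s$ of its index. Let $w_u\ge0$ be weights with total at most $C$, and with total at most $\eta$ in each cube of side $2s$. With probability at least $1-n^{-5}$,*
$$\sum_uw_u(\xi_u-\mathbb E\xi_u)\le C\sqrt{\eta\log n}.$$

*Proof.* Tile space by cubes of side $2s$ and sort them into $2^d$ parity classes. Within a class, the sums over the cubes are independent, and their squared ranges add up to at most $C\eta$. Apply Hoeffding's inequality. ∎

### 2.2 The largest component and interpolation

Put $h=r^{1-\gamma/2}$. Partition $D$ into the Voronoi cells of a maximal $h$-separated subset. Let $\hat\rho$ be the histogram of $(z_i)_{i\in V}$ on these cells, normalized to be a probability density.

**Lemma 2.** *There is a random function $\ell:D\to[1,C\log^{2d}n]$ such that $\ell(z)$ is determined by the sample within distance $Cr\log n$ of $z$, and the maximum of $\ell$ over any ball of radius $dr$ has second moment at most $C$. Moreover, w.h.p.:*

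*(i) $\|\hat\rho-\rho\|_\infty\le Ce^{-ck}+o(1)$.*

*(ii) Every feasible $Y$ extends to a Borel map $y:D\to\mathbb R^q$, with $y(z_i)=y_i$ for $i\in V$, whose range has diameter at most $C$. This map satisfies $|y(z_i)-y(z_j)|\le|z_i-z_j|$ for all sample points within distance $r$ of each other, and*
$$|y(z)-y(z')|\le Cr\ell(z)\quad\text{whenever }|z-z'|\le r.\tag{2}$$

In particular, for all $z,z'\in D$,
$$|y(z)-y(z')|\le C(r+|z-z'|)\log^{2d}n.\tag{3}$$

*Proof.* We use a Peierls argument of the kind found in Penrose (2003). Let $W$ be a maximal $(r/8)$-separated subset of $D$. Call $w\in W$ *vacant* if $\bar B(w,r/8)$ contains no sample point. Any $m$ points of $W$ are all vacant with probability at most $e^{-ckm}$.

Call $z\in D$ *clear* if no vacant point is at distance less than $4r$ from it. A clear point has a sample point within $r/4$. By following segments, any two sample points within $3r$ of a clear point are joined by at most $C$ edges.

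An *obstacle* is a component $F$ of the union of the sets $D\cap\bar B(w,4r)$ over vacant $w$. Let $|F|$ be its number of vacant points. Counting connected sets shows that a given $w$ lies in an obstacle with $|F|\ge m$ with probability at most $(Ce^{-ck})^m$. So w.h.p. all obstacles have $|F|\le\log n$. For a large constant $C'$, set
$$\ell(z)=1+\sum|F|^d,$$
the sum running over obstacles with $|F|\le\log n$ and $\operatorname{dist}(z,F)\le C'r|F|$. The tail bound gives the stated properties of $\ell$, and also $\mathbb P(\ell(z)>1)\le Ce^{-ck}$.

Given $F$, take a ball of radius $c$ in $D$ at distance at least $c$ from $F$. Every point of $D$ farther than $Cr|F|$ from $F$ is joined to that ball by a segment missing $F$. These points thus lie in one component $O_F$ of $D\setminus F$. Put $\hat F=D\setminus O_F$ and $\partial\hat F=\hat F\cap\overline{O_F}$.

A convex body is unicoherent: two closed connected sets that cover it have connected intersection. Hence $\partial\hat F$ is connected. It lies in the relative boundary of $F$, so its points are clear.

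If $F'\subset\hat F$, then $O_F\subset O_{F'}$. If $F'\subset O_F$ and $F\subset O_{F'}$, then $\hat F\subset O_{F'}$. So the sets $\hat F$ are nested or disjoint, and we keep only the maximal ones. Let $S$ be $D$ with the sets $\hat F\setminus\partial\hat F$ removed. All points of $S$ are clear. Let $\pi:D\to S$ fix $S$ and send each $\hat F\setminus\partial\hat F$ to a single point of $\partial\hat F$.

For $z,z'\in D$, take $[z,z']\cap S$ together with $\partial\hat F$ for every $\hat F$ that meets $[z,z']$. This set is connected and contains $\pi(z)$ and $\pi(z')$. Each $\partial\hat F$ is covered by $C|F|$ balls of radius $r$. It follows that all sample points within $3r$ of $S$ lie in one component $V_0$ of $G_r$. It also follows that, when $|z-z'|\le r$, sample points within $3r$ of $\pi(z)$ and of $\pi(z')$ are joined by at most $C\ell(z)$ edges.

An edge that leaves $\hat F$ has both endpoints within $2r$ of $\partial\hat F$. Hence each component other than $V_0$ lies in a single $\hat F\setminus\partial\hat F$. Also, a point of $V_0$ in $\hat F$ is joined inside $\hat F$ to a point within $2r$ of $\partial\hat F$, and a shortest such path has at most $C|F|^d$ edges.

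For (i), let $N_w$ count the sample points in $\bar B(w,r/8)$. W.h.p. all $N_w\le k\log n$, and each histogram cell holds $1+o(1)$ times its expected number of points. The number of points of a cell that are outside $V_0$ is at most $\sum N_w\mathbf 1\{\ell(w)>1\}$, summed over $w$ within $r$ of the cell. Each term has mean at most $Cke^{-ck}$. By Lemma 1, applied after truncation, the sum is at most $(Ce^{-ck}+o(1))nh^d$ for every cell. Thus $V=V_0$, and (i) holds.

For (ii), set $y(z_i)=y_i$ for $i\in V$. At any other $z$, use the value at the sample point nearest to $\pi(z)$. Then $y$ is constant on each component other than $V$, which gives the bound on pairs of sample points. The path counts above give (2). Finally, Lemma 1 shows that w.h.p. the sum of $r\ell$ over $r$-spaced points of the segment from any $w\in W$ to a fixed point of $D$ is at most $C$. This bounds the range of $y$. ∎

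### 2.3 Convex liftings of a Poisson process

The next result is the core of the proof. In it we rescale so that $r=1$, and constants depend only on $d$. For $u\in\mathbb Z^d$, let $Q_u=u+[-\frac12,\frac12)^d$.

**Proposition 1.** *Let $X$ be a Poisson process on $\mathbb R^d$ of sufficiently large intensity $\lambda$. There are a number $L\le e^{\lambda^2}$ and random variables $\omega(u)\in[0,1]$, $u\in\mathbb Z^d$, each determined by $X\cap B(u,L)$ and satisfying*
$$\mathbb E\,\omega(u)\le\exp(-c\lambda^4/\log^3\lambda),$$
*with the following property. For every bounded set $K$, there are a locally finite partition of $\mathbb R^d$ into convex polytopes and a map $P:\mathbb R^d\to\mathbb R^d$, constant on each polytope, such that:*

*(i) $|P(\xi)-\xi|\le L$ for all $\xi$;*

*(ii) when a facet is crossed in the direction of its unit normal $\nu$, the map $P$ jumps by $t\nu$ with $0<t\le1$;*

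*(iii) the polytopes on which $P$ takes a value in $(K\cap Q_u)\setminus X$ have total surface area at most $\lambda^C\omega(u)$.*

The partition will be a power diagram (Aurenhammer, 1987). The passage from such diagrams to tensions is the classical Maxwell–Cremona correspondence. The difficulty is to choose the diagram so that all jumps are short.

*Proof.* Put
$$v=\frac{A\log\lambda}{\lambda},\qquad N=\frac{c_1}{v^2},\qquad R=\frac{c_2}{v},\qquad m=\Big\lceil\frac{c_3}{v^2}\Big\rceil,\qquad\Lambda=\lambda^{10}.$$
The constants $A,c_1,c_2,c_3$ depend only on $d$ and are fixed below. Note that $N,m=o(\lambda^2)$ and $R=o(\lambda)$. Let $\chi$ be a smooth nonincreasing function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

*Step 1: singular sites.* A *gap* of a point set is an open convex set of diameter at most $1$ and volume at least $v$ that contains none of the points. A gap contains a simplex of volume at least $cv$, and this simplex has inradius at least $cv\gg\lambda^{-2}$. So a gap also contains a simplex of volume at least $cv$ with vertices in $\lambda^{-2}\mathbb Z^d$.

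Call $u\in\mathbb Z^d$ *singular* if $B(u,7\Lambda^2)$ contains $m$ disjoint gaps of $X$. That ball contains at most $\lambda^C$ grid simplices, with $C$ independent of $A$. For $A$ large,
$$\mathbb P(u\text{ is singular})\le(\lambda^Ce^{-c\lambda v})^m\le p_*:=\exp(-c\lambda^2/\log\lambda).$$

*Fill* every cube $Q_u$ that has a singular center or misses $K$, by adding the points of $\lambda^{-2}\mathbb Z^d\cap Q_u$ to $X$. Call the result $X'$. From now on, "gap" and "empty" refer to $X'$. Every gap meets an unfilled cube. So the gaps lie in a bounded set, and
$$\text{no ball of radius }3\Lambda^2\text{ contains }m\text{ disjoint gaps}.\tag{4}$$

*Step 2: a convex function that is nearly flat at singular sites.* Let $t_j=10^j\Lambda^3$ for $1\le j\le j_*:=\lfloor c'\lambda^2/\log\lambda\rfloor$, with $c'$ small. A singular site $u$ is *$j$-isolated* if the annulus $\{t_j/2<|x-u|\le5t_j\}$ contains no singular site. Let $U_j$ be a maximal set of $j$-isolated singular sites at mutual distances greater than $t_j/2$.

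The balls $B(u,2t_j)$, $u\in U_j$, are disjoint. Each such ball from a lower level is either inside $B(u,t_j)$ or disjoint from $B(u,2t_j)$.

Let $G$ be the radial function with $\nabla G(x)=e^{-N\chi(|x|)}x$ and $G(x)=|x|^2/2$ for $|x|\ge2$. Start from $|x|^2/2$ and go through $j=j_*,\dots,1$. On each ball $B(u,2t_j)$ with $u\in U_j$, the current function is an affine function plus a multiple of $|x-u|^2/2$. Replace $|x-u|^2/2$ there by $t_j^2G((x-u)/t_j)$. The result $\Phi_0$ is smooth, and
$$\nabla^2\Phi_0=\alpha\,(I+\tau\,\theta\theta^T),\qquad\alpha(x)=\prod_j\prod_{u\in U_j}e^{-N\chi(|x-u|/t_j)},$$
where $|\theta(x)|=1$ and $0\le\tau(x)\le CN$. Furthermore,
$$|\nabla\alpha|\le CN\alpha/\Lambda^3,\qquad|\nabla^3\Phi_0|\le CN^2\alpha/\Lambda^3,\qquad|\nabla\Phi_0(x)-x|\le3t_{j_*}.$$

If $u$ is singular and is isolated at exactly $i$ levels, put $\omega(u)=e^{-Ni}$. Then $\alpha\le\omega(u)$ on $Q_u$. If $u$ is not singular, put $\omega(u)=0$.

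When $i<j_*/2$, at least $j_*/4$ annuli around $u$ with indices of the same parity contain singular sites. These events are independent, and each has probability at most $Ct_{j_*}^dp_*\le p_*^{1/2}$ if $c'$ is small. Therefore
$$\mathbb E\,\omega(u)\le e^{-Nj_*/2}+2^{j_*}p_*^{j_*/8}\le\exp(-c\lambda^4/\log^3\lambda).$$
We take $L=Ct_{j_*}$.

*Step 3: making the Hessian well conditioned near gaps.* Let
$$\beta(x)=(1+|x|^2)^{3/4}\chi(|x|/\Lambda).\tag{5}$$
For $|x|\le\Lambda$, the eigenvalues of $\nabla^2\beta$ lie between $\frac34$ and $\frac32$ times $(1+|x|^2)^{-1/4}$, and $|\nabla^3\beta|\le C(1+|x|^2)^{-1/4}$. For $|x|\ge\Lambda$, both derivatives are $O(\Lambda^{-1/2})$.

Let $\Gamma$ be the set of $u$ such that $Q_u$ meets a gap. By (4), a ball of radius $2\Lambda^2$ contains at most $Cm\le\lambda^2$ points of $\Gamma$. Define
$$\Phi_1(x)=\Phi_0(x)+N\Lambda^2\sum_{u\in\Gamma}\alpha(u)\,\beta\Big(\frac{x-u}\Lambda\Big),\qquad H=\nabla^2\Phi_1 .$$
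On a ball of radius $2\Lambda^2$, the function $\alpha$ varies by a factor $1+o(1)$. The terms with $|x-u|>\Lambda^2$ contribute at most $CN\lambda^2\Lambda^{-1/2}\alpha\le C\alpha/\lambda$ to $H(x)$. So, as a quadratic form, $H$ is within a factor $2$ of
$$\alpha\big((1+Ng)I+\tau\theta\theta^T\big),\qquad g(x)=\sum_{u\in\Gamma,\ |x-u|\le\Lambda^2}\Big(1+\frac{|x-u|^2}{\Lambda^2}\Big)^{-1/4}.$$
Let $s(x)$ be the least eigenvalue of $H(x)$. Since $g\le\lambda^2$ everywhere, and $g\ge\frac12$ within distance $\lambda$ of a gap, we get
$$\det H\le CNs^d,\qquad H\le C\lambda^4\alpha I,\qquad|\nabla^3\Phi_1|\le Cs/\Lambda,\tag{6}$$
$$H\le C_0\,sI\quad\text{within distance }\lambda\text{ of a gap}.\tag{7}$$
These constants do not depend on $A,c_1,c_2,c_3$. We also have $|\nabla\Phi_1(x)-x|\le4t_{j_*}$.

For $z\in\mathbb R^d$, let $\langle e,e'\rangle_z=e^TH(z)e'/s(z)$. The associated norm satisfies $|e|_z\ge|e|$. Let $E(z,\varrho)=\{x:|x-z|_z<\varrho\}$, and let $f_z$ be the affine function tangent to $\Phi_1$ at $z$. By the last bound in (6), for $|x-z|\le\lambda$,
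$$\frac{|e|_x}{|e|_z}=1+O(\lambda^{-9}),\qquad\frac{\Phi_1(x)-f_z(x)}{s(z)}=\frac12|x-z|_z^2+O(\lambda^{-7}).\tag{8}$$

*Step 4: enclosing the holes.* Put $\delta=C_0^{-1/2}/50$. The *caps* of $E(z,\varrho)$ are the sets
$$\{x\in E(z,\varrho+\delta^2/\varrho):\langle x-z,\theta\rangle_z>\varrho\},\qquad|\theta|_z=1 .$$
We construct finitely many ellipsoids $E(z,\varrho)$ with $1\le\varrho\le R$ such that:

- the enlarged ellipsoids $E(z,\varrho+2)$ are disjoint;
- no cap is empty;
- every empty ball of radius $\delta$ lies in one of the ellipsoids.

We use a merging procedure in the spirit of Aizenman and Lebowitz (1988). Throughout, an ellipsoid of radius $\varrho$ *owns* at least $c_4(\varrho+4)/v$ gaps contained in it, and all owned gaps are disjoint.

Start with a maximal family of disjoint empty balls $B(z,\delta)$, and the ellipsoids $E(z,1)$. By (7), $E(z,1)\supset B(z,3\delta)$, so the third property holds. Slicing each ball by parallel hyperplanes supplies the owned gaps, if $c_4$ is small. Now repeat the following two operations, giving priority to the first.

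*Merging.* If $E(z,\varrho+2)$ meets $E(z',\varrho'+2)$, then by (8) both $E(z,\varrho)$ and $E(z',\varrho')$ lie in some $E(z'',\varrho+\varrho'+4)$. Replace them by this ellipsoid, which inherits their gaps.

*Growing.* If a cap of $E(z,\varrho)$ is empty, increase $\varrho$ by $\delta^2/\varrho$. The cap has diameter at most $5\delta$. By (7) its volume is at least $c\delta^2/\varrho$, which is at least $v$ when $\varrho\le R$ and $c_2$ is small. It is disjoint from all current ellipsoids. Slicing it therefore gives at least $c_4\delta^2/(\varrho v)$ new owned gaps, again for $c_4$ small.

Take $c_3=c_2c_4$. The first radius to exceed $R$ would be at most $2R+4$, and its ellipsoid would contain $m$ disjoint gaps, contrary to (4). So all radii stay at most $R$. There are finitely many mergers, and each growth step adds at least $\delta^2/R$. The procedure therefore stops, and the three properties then hold.

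*Step 5: flattening the holes.* For each final ellipsoid $E=E(z,\varrho)$, let
$$f_E=f_z+s(z)(\varrho^2/2+3\delta^2),\qquad T_E=\{\Phi_1\le f_E\}.$$
By (8) and convexity, $E(z,\varrho+\delta^2/\varrho)\subset T_E\subset E(z,\varrho+1)$. Define the convex function
$$\Phi=\max\big(\Phi_1,\ \max_Ef_E\big).$$

**Claim.** *Let $f$ be affine, with $f\le\Phi$ on $X'$ and $\nabla f\ne\nabla f_E$ for all $E$. Then the convex set $S=\{\Phi\le f\}$ has diameter at most $1$.*

Consider any final ellipsoid $E=E(z,\varrho)$. For a suitable $\theta$ with $|\theta|_z=1$, use coordinates $x=z+(\varrho+t)\theta+w$ with $\langle w,\theta\rangle_z=0$. Then
$$\frac{f-f_E}{s(z)}=b(t-t_0),\qquad\frac{\Phi_1-f_E}{s(z)}=\varrho t+\frac{t^2+|w|_z^2}2-3\delta^2+O(\lambda^{-7}),$$
with $b>0$, the second formula holding on $E(z,\varrho+2)$. The cap in direction $\theta$ contains a point of $X'$, at which $f\le\Phi=f_E$. Hence $t_0>0$. Since $S\subset\{t\ge t_0\}$, the set $S$ misses $E$. The open set $\{\Phi<f\}$ thus contains no point of $X'$ and misses all the ellipsoids, so
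$$\{\Phi<f\}\text{ contains no ball of radius }\delta.\tag{9}$$

Suppose first that $S$ meets some $T_E$. At a common point, $t\ge t_0$ and $\Phi_1\le f_E$. This gives $\varrho t_0\le4\delta^2$, and $t^2+|w|_z^2\le8\delta^2$ at that point.

If $S$ had diameter greater than $1$, by convexity it would contain a point with $t^2+|w|_z^2=\frac14$. There $\varrho t+\frac18-4\delta^2\le bt$ and $0<t\le\frac12$, so $b-\varrho\ge\frac15$.

Now consider the ellipsoid $(t-\frac1{10})^2+|w|_z^2<\frac1{400}$. On it, $t>\frac1{20}>t_0$ and $t^2+|w|_z^2<t/5$. So $f>f_E$, and
$$\frac{f-\Phi_1}{s(z)}\ge(b-\varrho)(t-t_0)-\varrho t_0-\frac t{10}\ge\frac t{10}-5\delta^2>0 .$$
Thus $\Phi<f$ on this ellipsoid. By (7) it contains a ball of radius $\delta$, which contradicts (9).

Suppose next that $S$ is nonempty and meets no $T_E$. Then $S$ is both open and closed in the convex set $\{\Phi_1\le f\}$, so it equals that set. Let $z$ minimize $\Phi_1-f$, and write $f=f_z+s(z)b$. If $b\le\frac1{10}$, then $S\subset E(z,\frac12)$ by (8), as required.

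If $b>\frac1{10}$, then $E(z,\frac25)\subset\{\Phi<f\}$. By (6) this ellipsoid has volume at least $cN^{-1/2}$, which is at least $v$ for $c_1$ small. So it is a gap, and by (7) it contains $B(z,\delta)$. This contradicts (9) and proves the claim.

*Step 6: the partition.* For $x\in X'$, let
$$C_x=\{\xi:\ \xi\cdot x-\Phi(x)\ge\xi\cdot x'-\Phi(x')\ \text{ for all }x'\in X'\}.$$
These convex sets cover $\mathbb R^d$ and have disjoint interiors. We keep those with nonempty interior and set $P=x$ on $C_x$.

Let $\xi\in C_x$ and let $\theta$ be a unit vector. By (4), the ball $B(x+2\lambda\theta,\lambda)$ contains some $x'\in X'$. By (6) and the definition of $\Phi$,
$$(\xi-\nabla\Phi_1(x))\cdot(x'-x)\le\Phi(x')-f_x(x')\le C\lambda^6\alpha(x).$$
Choosing $\theta$ along $\xi-\nabla\Phi_1(x)$ gives $|\xi-\nabla\Phi_1(x)|\le C\lambda^5\alpha(x)$. This proves (i) and local finiteness.

If $K\cap Q_u$ contains added points, then $u$ is singular. There are at most $C\lambda^{2d}$ such points, and each has a convex cell of diameter at most $C\lambda^5\omega(u)$. This proves (iii).

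Finally, the facet between $C_x$ and $C_{x'}$ has normal $x'-x$, pointing into $C_{x'}$. Since $d\ge2$, it contains a point $\xi$ different from every $\nabla f_E$. The affine function with gradient $\xi$ that equals $\Phi$ at $x$ also equals $\Phi$ at $x'$, and is at most $\Phi$ on $X'$. The claim gives $|x-x'|\le1$, which proves (ii). ∎

### 2.4 From liftings to a continuum inequality

We return to the original scale. For a sufficiently small constant $c$, put
$$\varepsilon=\exp(-ck^4/\log^3k)+r^{1-\gamma}.$$
Matrices carry the Frobenius norm. Let $\mathcal K_\kappa$ be the convex cone of pairs $(\sigma,J)$, with $\sigma$ symmetric $d\times d$ and $J$ of size $q\times d$, such that
$$\sigma\ge\kappa^{-1}(\operatorname{tr}\sigma)I,\qquad|J|\le\kappa\operatorname{tr}\sigma .$$
Write $B=J\sigma^{-1}$, with $B=0$ when $\sigma=0$. Note that $|B|\le\kappa^2$.

**Lemma 3.** *Fix $\kappa$, and allow $k_0$ and the other constants to depend on it. W.h.p. the following holds for every $y$ as in Lemma 2. Let $(\sigma,J)$ be a smooth field with values in $\mathcal K_\kappa$, supported in $D$ at distance at least $h$ from $\partial D$, with $\operatorname{tr}\sigma\le\kappa$ and $\int(|\nabla\sigma|+|\nabla J|)\le\log^{2d+2}n$. Then*
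$$-2\int y\cdot\operatorname{div}J\le\int\operatorname{tr}(B\sigma B^T)+\int\operatorname{tr}\sigma+C\varepsilon .$$

*Proof.* Cover the compact set $\{\sigma\ge I/\kappa,\ \operatorname{tr}\sigma=1\}$ by finitely many open simplices whose vertices are positive definite matrices of trace one. A partition of unity gives a decomposition
$$\sigma=\sum_jc_j(\sigma)\Sigma_j,$$
where the $\Sigma_j$ are these vertices and the $c_j\ge0$ are Lipschitz and homogeneous of degree one. The quantities $c_jB$ and $c_j(B^TB+I)$ are then Lipschitz functions on $\mathcal K_\kappa$.

Fix $j$ and let $T=\Sigma_j^{-1/2}/r$. The image of the sample under $T$ has intensity at least $ck$ on $TD$. Thin it, and add independent points outside $TD$, to get a homogeneous process of intensity
$$\lambda=\min\big(ck,(\log n)^{1/3}\big).$$
Apply Proposition 1 with $K=TD$, and set $P_j=T^{-1}\circ P\circ T$. Then $|P_j(z)-z|\le rL\le r^{1-o(1)}$. In particular, $P_j$ takes values in $D$ near the support of the field.

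Consider a facet of $P_j$ there, with unit normal $\nu$. The jump $e$ of $P_j$ satisfies $|e|\le r$ and $\Sigma_j\nu=we$ for some $w>0$. Let $[y]$ be the jump of $y\circ P_j$. If both values of $P_j$ are sample points, then $|[y]|\le|e|$, and so
$$2[y]\cdot B\Sigma_j\nu\le w\big(|Be|^2+|e|^2\big)=e\cdot(B^TB+I)\Sigma_j\nu .\tag{10}$$
On the remaining facets, (2) bounds the left side by $Cr\ell$, evaluated at a value of $P_j$ that is not a sample point.

Let $\ell_u$ be the maximum of $\ell$ on $D\cap T^{-1}Q_u$. Multiply (10) by $c_j$, integrate over the facets, and apply the divergence theorem on each polytope. Using Proposition 1(iii), we get
$$-2\int(y\circ P_j)\cdot\operatorname{div}(c_jB\Sigma_j)\le-\int P_j\cdot\operatorname{div}\big(c_j(B^TB+I)\Sigma_j\big)+\lambda^Cr^d\sum_u\omega(u)\ell_u .$$

The last term depends on neither $y$ nor the field. By the Cauchy–Schwarz inequality, its mean is at most $\exp(-c\lambda^4/\log^3\lambda)\le\varepsilon$. By Lemma 1, w.h.p. it exceeds its mean by at most $r^{d/2-o(1)}\le\varepsilon$.

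By (3), replacing $y\circ P_j$ with $y$, and $P_j$ with the identity, costs at most $r^{1-o(1)}$. The first term on the right then becomes $\int c_j\operatorname{tr}((B^TB+I)\Sigma_j)$. Summing over $j$ completes the proof. ∎

### 2.5 Bounds on weighted energies

For $y$ as in Lemma 2, define the symmetric bilinear form
$$\mathcal I(a,b)=\iint a(z)b(z')\big(|y(z)-y(z')|^2-|z-z'|^2\big)\,dz\,dz' .$$

**Lemma 4.** *Fix a constant $C_1$, a compact set $K_0$ in the interior of $D$, and a ball $B_0\subset K_0$. Allow $k_0$ and the other constants to depend on these. W.h.p., $\mathcal I(a,b)\le C\varepsilon$ for all $y$ as in Lemma 2 and all $a,b$ such that:*

- *$a$ is measurable, with $1/C_1\le a\le C_1$ on $D$;*
- *$b\ge0$ is $C_1$-Lipschitz, supported in $K_0$, and at least $1/C_1$ on $B_0$.*

*Proof.* Extend $a$ by zero outside $D$. Shrinking $a$ and $b$ by a factor $1-Ch$ about an interior point changes $\mathcal I$ by $O(\varepsilon)$, by (3). We may thus assume that they are carried by a homothetic copy $D'$ of $D$ at distance at least $2h$ from $\partial D$.

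We average over segments, as in the formulas of Irving and Kirkwood (1950) and Bogovskiĭ (1979). Let $\sigma_0$ and $J_0$ be the images, under $(z,z',t)\mapsto tz+(1-t)z'$ with $t\in[0,1]$, of the measures
$$a(z)b(z')(z-z')(z-z')^T\,dz\,dz'\,dt,\qquad a(z)b(z')(y(z)-y(z'))(z-z')^T\,dz\,dz'\,dt .$$
A change of variables gives the density
$$\sigma_0(\xi)=\int_{S^{d-1}}\int_0^\infty\!\!\int_0^\infty\theta\theta^Ta(\xi+s\theta)\,b(\xi-s'\theta)\,(s+s')^d\,ds\,ds'\,d\theta .$$
Since $y$ has bounded range, $|J_0|$ is at most $C$ times the same scalar integral with exponent $d-1$.

Let $\delta(\xi)$ be the distance from $\xi\in D'$ to $\partial D'$. The support of $b$ is at distance at least $c$ from $\partial D'$. By convexity, the integrand therefore vanishes unless $\delta(\xi)\ge cs/(s+s')$, which forces $s\le C\delta(\xi)$. Hence $\operatorname{tr}\sigma_0+|J_0|\le C\delta(\xi)$. Restricting the integral to $s\le\delta(\xi)$ and to the ball on which $b\ge1/C_1$ gives $\sigma_0\ge c\delta(\xi)I$. So $(\sigma_0,J_0)\in\mathcal K_\kappa$ and $\operatorname{tr}\sigma_0\le\kappa$ for a constant $\kappa$.

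Let $(\sigma,J)$ be the convolution of $(\sigma_0,J_0)$ with an even mollifier of radius $h$. It still takes values in $\mathcal K_\kappa$. For fixed $t$, translating the image measure by $e$ amounts to translating $z'$ by $e/(1-t)$. By (3), for $|e|\le h$,
$$\|J_0(\cdot+e)-J_0\|_{L^1}\le C\log^{2d}n\int_0^1\min\Big(1,\frac h{1-t}\Big)dt\le Ch\log^{2d+1}n,$$
and likewise for $\sigma_0$. Hence $\int(|\nabla\sigma|+|\nabla J|)\le C\log^{2d+1}n$, and Lemma 3 applies.

Write $e_y=\iint ab\,|y(z)-y(z')|^2$ and $e_z=\iint ab\,|z-z'|^2$. We evaluate the three integrals in Lemma 3.

First, $\int\operatorname{tr}\sigma=e_z$.

Second, $\operatorname{tr}(B\sigma B^T)=2\langle J,B\rangle-\operatorname{tr}(B\sigma B^T)$. The integral of the right side is obtained by averaging
$$2(y(z)-y(z'))\cdot B(z-z')-|B(z-z')|^2\le|y(z)-y(z')|^2$$
along translated segments and integrating against $ab$. So it is at most $e_y$.

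Third, let $y_h$ be the mollification of $y$. Integrating $\nabla y_h$ along segments and using (3),
$$-\int y\cdot\operatorname{div}J=\iint ab\,(y(z)-y(z'))\cdot(y_h(z)-y_h(z'))=e_y+O(\varepsilon).$$

Lemma 3 now reads $2e_y\le e_y+e_z+C\varepsilon$. ∎

### 2.6 Convergence in solution: proof of Theorem 1

Fix a closed ball $B_0$ in the interior of $D$. Choose smooth functions $b_0,\dots,b_d$, supported in $B_0$, that are dual under integration to the constant $1$ and the $d$ coordinate functions.

Take a smooth function between $0$ and $\rho$, compactly supported in the interior of $D$, at least $\rho/2$ on $B_0$, and close to $\rho$ in $L^1$. Add a combination of the $b_j$ to obtain a function $b_\star$ with the same mass and barycenter as $\hat\rho$. By Lemma 2(i) the coefficients are small. Thus $a_\star=2\hat\rho-b_\star$ and $b_\star$ satisfy the hypotheses of Lemma 4 with fixed constants. So do $a_\star\pm ca$ and $b_\star\pm cb_j$, for any measurable $a$ with $|a|\le1$.

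Let $y$ extend a solution $\hat Y$. Translate $y$ and $z$ so that both have mean zero under $\hat\rho$. By (3), passing between $\hat\rho$ and the empirical measure of $(z_i)_{i\in V}$ changes each average below by $O(\varepsilon)$. Since $(1-Cr^2)Z$ is feasible, $\mathcal I(\hat\rho,\hat\rho)\ge-C\varepsilon$.

When $a$ and $b$ have integral zero,
$$\mathcal I(a,b)=-2\int ay\cdot\int by+2\int az\cdot\int bz .\tag{11}$$
In particular $\mathcal I(\hat\rho-b_\star,\hat\rho-b_\star)\le0$. By bilinearity and Lemma 4,
$$-C\varepsilon\le\mathcal I(\hat\rho,\hat\rho)\le\mathcal I(a_\star,b_\star)\le C\varepsilon .\tag{12}$$

Add the bounds of Lemma 4 for the pairs $(a_\star+ca,\,b_\star+cb_j)$ and $(a_\star-ca,\,b_\star-cb_j)$. With (12), this gives $\mathcal I(a,b_j)\le C\varepsilon$ whenever $|a|\le1$.

Let $A$ be the $q\times d$ matrix with columns $\int b_jy$, $1\le j\le d$. By (11),
$$\Big|\int a\,(A^Ty-z)\Big|\le C\varepsilon\|a\|_\infty\quad\text{whenever }\int a=0 .$$
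Taking for $a$ the product of $\hat\rho$ with the centered sign of a coordinate of $A^Ty-z$ gives $\int|A^Ty-z|\hat\rho\le C\varepsilon$. Taking $a=b_i$ gives $A^TA=I+O(\varepsilon)$. So $A$ is within $C\varepsilon$ of a linear isometry $U$.

Write $y=Uu+w$, with $w$ orthogonal to the range of $U$. Then $\int|u-z|\hat\rho\le C\varepsilon$, and hence
$$\tfrac12\mathcal I(\hat\rho,\hat\rho)=\int(|y|^2-|z|^2)\hat\rho=\int|w|^2\hat\rho+O(\varepsilon).$$
By (12), $\int|w|^2\hat\rho\le C\varepsilon$, and therefore $\int|y-Uz|^2\hat\rho\le C\varepsilon$. Finally,
$$\Big||y(z)-y(z')|^2-|z-z'|^2\Big|\le C|u(z)-z|+C|u(z')-z'|+|w(z)-w(z')|^2,$$
so $\Delta(\hat Y)\le C\varepsilon$. The factor $C$ is absorbed by decreasing $c$ and running the argument with $\gamma/2$. ∎

## 3 Inconsistency at bounded degree

We now show that the first term in Theorem 1 reflects a real bias. Under the same assumptions, the optimal variance exceeds the true one.

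**Theorem 2.** *Almost surely, for $n$ large enough, every solution $\hat Y$ of Discrete MVU satisfies*
$$\Delta(\hat Y)\ge\mathcal E(\hat Y)-\mathcal E(Z)\ge\exp(-Ck^{d+2}\log^{2d-1}k)-r .$$

The two theorems together give the following.

**Corollary 1.** *Each of the following holds almost surely.*

*(a) In every dimension $d\ge2$, $\Delta(\hat Y)\to0$ if and only if $k\to\infty$.*

*(b) For $d=2$ and fixed $k$, the lower and upper limits of $\Delta(\hat Y)$ both lie between $\exp(-Ck^4\log^3k)$ and $\exp(-ck^4/\log^3k)$.*

*(c) Let $k=(\log n)^s$ with $s>0$. If $s>1/4$, then $\Delta(\hat Y)\le n^{-1/d+o(1)}$. If $s<1/(d+2)$, then $\Delta(\hat Y)\ge n^{-o(1)}$. For surfaces, the threshold for a polynomial rate is thus $s=1/4$.*

To prove Theorem 2, we use rare holes to build a bounded displacement that lengthens the edges to first order. Reversing it creates slack, which we then spend on a dilation.

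### 3.1 Expansive displacements

In this subsection, edges join points at distance at most $1$, and constants depend only on $d$. For an edge $xx'$ and a map $v$, write $e=x'-x$ and $[v]=v(x')-v(x)$.

**Proposition 2.** *Let $X$ be a Poisson process on $\mathbb R^d$ of large intensity $\lambda$, and let $K=\exp(C\lambda^{d+2}\log^{2d-1}\lambda)$. There is $L\in[2,K]$ with the following property. For each cube $Q$ of side $L$ there is an event, determined by $X$ within distance $6dL$ of $Q$, whose probability tends to $1$ as $\lambda\to\infty$. On this event there is a map $v:X\to\mathbb R^d$, bounded by $K$ and vanishing farther than $4dL$ from $Q$, such that every edge satisfies*
$$|[v]|\le K|e|,\qquad[v]\cdot e\ge-|e|^2/\lambda,$$
*and every edge with an endpoint in $Q$ satisfies $[v]\cdot e\ge|e|^2$.*

*Proof.* We choose the parameters afresh:
$$\eta=c/\lambda,\quad m=\lceil A\log\lambda\rceil,\quad N=1100\,m/\eta^2,\quad R=10Nm\eta,\quad\Lambda=\lambda^{2d+4},\quad L=\exp(A\lambda R^{d-1}).$$
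Here $c$ is small and $A$ is large. Thus $N\asymp\lambda^2\log\lambda$ and $R\asymp\lambda\log^2\lambda$.

*Step 1: choosing a center.* Consider a center in $\mathbb Z^d$, and translate it to the origin. Let $X_+=X\setminus\bar B(0,R)$. An edge of $X_+$ is *level* if $\big||x|-|x'|\big|\le\eta$. A site $u\in\mathbb Z^d$ is *jammed* if a self-avoiding path of $m$ level edges starts in $Q_u$. The possible level neighbors of a point fill a volume at most $C\eta$. So $u$ is jammed with probability at most $\lambda(C\lambda\eta)^m\le\lambda^{1-A}$.

Call the center *free* if both of the following hold:

- $B(0,\Lambda^3)$ contains no jammed site;
- every ball of radius $2\Lambda$ centered in $B(0,5dL)$ contains at most $\lambda^{d+1}$ jammed sites.

Jamming events at mutual distances greater than $Cm$ are independent. So the center fails to be free with probability at most
$$C\Lambda^{3d}\lambda^{1-A}+CL^d\big(C\Lambda^d\lambda^{1-A}\big)^{c\lambda^{d+1}/m^d}=o(1).$$

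Call the center *cut* if the shell $\{R-1\le|x|\le R\}$ contains no point of $X$. This has probability at least $\exp(-C\lambda R^{d-1})$, and is independent of being free.

Place $c(L/R)^d$ centers in $Q$ at mutual distances greater than $2R$. The number of cut centers is binomial, with mean $\mu\to\infty$. The expected number that are cut but not free is $o(\mu)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ some center is both cut and free. This is our event, and we take such a center as the origin.

*Step 2: the displacement outside the cut.* Let $W(x)=|x|^{-N-2}$ and $\theta=x/|x|$. With $\beta$ as in (5), for the present $\Lambda$, set
$$\Psi(x)=\frac{|x|^{-N}}N+C'\sum_{u\text{ jammed},\ |u|\le5dL}W(u)\beta(x-u).$$
The first term has Hessian $W((N+2)\theta\theta^T-I)$. On the support of each summand, $W$ varies by a factor $1+o(1)$. The cutoffs contribute at most $C\lambda^{d+1}\Lambda^{-1/2}W=o(W)$ to the Hessian. For a large constant $C'$, it follows that on $R-1\le|x|\le4dL+1$,
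$$\nabla^2\Psi\ge W(N\theta\theta^T-2I),\qquad\nabla^2\Psi\ge WI\ \text{ within distance }d+1\text{ of a jammed site}.\tag{13}$$

A *cluster* is a component of the graph of level edges. It is *small* if its graph diameter is less than $2m$. Every vertex of any other cluster lies in a cube $Q_u$ with $u$ jammed. In each small cluster, pick a vertex $x_0$ and put
$$v_0(x)=\nabla\Psi(x)+8W(x_0)(x-x_0).$$
On the other clusters, put $v_0=\nabla\Psi$.

By the choice of $R$, the function $W$ changes by a factor at most $2$ when $|x|\ge R-1$ changes by at most $3m\eta$. Along an edge of $X_+$, the second derivative of $t\mapsto|x+te|$ lies in $[0,\eta/2]$. We claim that every edge of $X_+$ with $|x|\le|x'|$ and $|x|\le4dL$ satisfies
$$[v_0]\cdot e\ge\tfrac12W(x)|e|^2 .\tag{14}$$

For a level edge in a small cluster, (13) gives $[v_0]\cdot e\ge(8-4)W(x_0)|e|^2$, which suffices. For a level edge in any other cluster, use the second bound in (13).

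Otherwise $b=|x'|-|x|>\eta$. The derivative $\theta\cdot e$ of $|x+te|$ then stays in $[b/2,3b/2]$. Hence, along the edge,
$$e^T\nabla^2\Psi\,e\ge W(Nb^2/4-2)\ge WNb^2/8 .$$
For $t\le\eta/b$ we have $W(x+te)\ge W(x)/2$. Therefore
$$[\nabla\Psi]\cdot e\ge W(x)N\eta^2/16\ge68\,mW(x).$$
The cluster corrections at the two endpoints have norm at most $32mW(x)$ each. This proves (14).

Edges that are not level have length greater than $\eta$, so the same definitions give
$$|[v_0]|\le\lambda^CW(x)|e|,\qquad|v_0(x)|\le\lambda^C|x|W(x).\tag{15}$$

*Step 3: truncation.* Put $v(x)=x$ on $X\cap B(0,R-1)$, and
$$v(x)=\frac{2}{W_*}\,\chi\Big(\frac{|x|}{2dL}\Big)v_0(x)\quad\text{on }X_+,\qquad W_*=(dL)^{-N-2}.$$
No edge joins the two parts, because the center is cut. By (14), $[v]\cdot e\ge|e|^2$ for edges with an endpoint in $Q$, and $[v]\cdot e\ge0$ for edges inside $B(0,2dL)$. On all other edges, (15) gives $|[v]|\le\lambda^C(2/3)^N|e|\le|e|/\lambda$. Finally, (15) bounds both $|v|$ and $|[v]|/|e|$ by $(dL)^{N+4}\le K$. ∎

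### 3.2 Dilating the sample: proof of Theorem 2

Divide all lengths in $D$ by $2r$, so that the edges of $G_r$ have length at most $1$. After a translation, the domain lies in $[0,T]^d$ with $T=\operatorname{diam}(D)/(2r)$. Add independent points to obtain a homogeneous process of intensity $\lambda=Ck$, and let $K,L$ be as in Proposition 2.

If $K>\sqrt T$, the exponential in Theorem 2 is at most $K^{-3}\le r/2$ for a suitable constant. The result then follows from the feasibility of $(1-Cr^2)Z$. So assume $K\le\sqrt T$.

Tile space by closed cubes of side $L$. Call a cube *good* if its event holds, and *bad* otherwise. Let $v$ be the sum of the maps attached to the good cubes. At most $C$ of them are nonzero on any edge. Hence $|v|\le CK$, and every edge satisfies
$$|[v]|\le CK|e|,\qquad[v]\cdot e\ge-C|e|^2/\lambda .$$
Edges with an endpoint in a good cube satisfy $[v]\cdot e\ge|e|^2/2$.

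The bad cubes cannot be dilated, so we will contract them. Let $w_j(x)$ be the infimum, over paths from the hyperplane $\{x_j=0\}$ to $x$, of the length spent outside bad cubes. Each $w_j$ is $1$-Lipschitz. If both endpoints of an edge lie in bad cubes, these cubes touch, so $w=(w_1,\dots,w_d)$ has $[w]=0$.

We claim that, for any fixed $\epsilon>0$ and for $k_0$ large, w.h.p.
$$x_j-C\epsilon T\le w_j(x)\le x_j\quad\text{on }[0,T]^d.\tag{16}$$
The upper bound is clear. For the lower bound, note that the states of the cubes have bounded range of dependence, and that $T/L\ge\sqrt T$. Counting connected sets shows that w.h.p. every connected family of $s\ge T/L$ cubes that meets $[0,T]^d$ has at most $\epsilon s$ bad members.

Take a path to $x$ that spends length at most $2T$ outside bad cubes, and let $s$ be the number of cubes it meets. If $s\ge T/L$ and $\epsilon$ is small, at least half of these cubes are good and have only good neighbors. The path has length at least $L$ in the block of $3^d$ cubes around each of them, so $s\le CT/L$. If $s<T/L$, enlarge the family to size $\lceil T/L\rceil$. In both cases the path meets at most $C\epsilon T/L$ bad cubes. Projecting it onto the $j$th axis proves (16).

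Now put $u(x)=2w(x)-x-4\sqrt d\,v(x)$. On an edge with an endpoint in a good cube,
$$[u]\cdot e\le(2\sqrt d-1-2\sqrt d)|e|^2=-|e|^2 .$$
On any other edge, $[u]\cdot e\le(-1+C/\lambda)|e|^2\le-|e|^2/2$. Also $|[u]|\le K'|e|$ with $K'=CK$. For $t=(K')^{-2}$,
$$|e+t[u]|^2\le\big(1-t+t^2(K')^2\big)|e|^2=|e|^2 .$$
So the map
$$x+tu(x)=(1+t)x+t\big(2(w(x)-x)-4\sqrt d\,v(x)\big)$$
lengthens no edge. On the sample, its last term has norm at most $Ct(\epsilon T+\sqrt T)$.

The functional $\sqrt{\mathcal E}$ is a seminorm. By Lemma 2(i), it is at least $cT$ on the rescaled points of $V$. For $\epsilon$ small, the map therefore multiplies it by at least $1+t/2$. Undoing the scaling and multiplying by $1-Cr^2$ gives a feasible configuration, by (1). Hence $\mathcal E(\hat Y)\ge\mathcal E(Z)+ct-Cr^2$, which proves the theorem. ∎

### 3.3 Comparison with graph distances

Let $g_{ij}$ be the shortest-path distance in $G_r$, with edge lengths $|x_i-x_j|$. This is the input to Isomap. The following is a routine first-moment bound from first-passage percolation.

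**Proposition 3.** *Almost surely, for $n$ large enough, every pair with $|z_i-z_j|\ge10r\log n$ satisfies*
$$g_{ij}\ge\big(1+ck^{-2/(d-1)}-Cr^2\big)|z_i-z_j| .$$

*Proof.* Work in $D$ with the independent sample, and divide lengths by $2r$. Condition on $z_i,z_j$, and let $\theta$ be the direction from the first to the second. The length of a path between them exceeds their distance by $\sum(|e|-e\cdot\theta)$. The expected number of self-avoiding paths with $m$ edges and excess at most $\tau m$ is bounded by
$$\exp(m)\Big(Ck\int_{|e|\le1}\exp\Big(-\frac{|e|-e\cdot\theta}{\tau}\Big)de\Big)^{m-1}\le\exp(m)\big(Ck\tau^{(d-1)/2}\big)^{m-1}.$$
For $\tau=ck^{-2/(d-1)}$, this is at most $C\exp(-m)$. The number $m$ is at least the rescaled distance, which is at least $5\log n$. Sum over $m$ and over pairs, and apply the Borel–Cantelli lemma and (1). ∎

The graph distance from a fixed vertex is itself a feasible embedding. So, for fixed $k$, feasible embeddings of a surface can stretch long distances by a factor $1+ck^{-2}$, while the optimal embedding has average error $\exp(-k^{4+o(1)})$. Under uniform sampling one may hope to remove the bias of graph distances by a rescaling. Theorem 1 needs neither a calibration nor a uniform density.

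## 4 Discussion

Several questions are not settled here.

- *The exponent in higher dimensions.* For $d\ge3$ we only place the exponent between $4$ and $d+2$. We expect $d+2$ to be correct. Our lifting encloses a thin chain of holes in one convex set, although tension should be able to pass on either side of the chain.

- *Small degrees and nearest-neighbor graphs.* The constant $k_0$ is not explicit, so our results make no numerical claim about a particular small $k$. We also treat only graphs with a fixed radius. For nearest-neighbor graphs, the empty shell in Proposition 2 would need a replacement.

- *The finite-sample term.* We have not tried to optimize the term $r^{1-\gamma}$ in Theorem 1. For larger degrees it may be far from the truth.

- *Nonconvex and curved sets.* We used the fact that the continuum solution is flat and is certified by a well-conditioned tension field. When the tension is forced to have rank one somewhere, the bias may be only polynomially small in $k$. It would be useful to know which geometries fall on each side.

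## References

Aizenman, M. and J. L. Lebowitz (1988). Metastability effects in bootstrap percolation. *J. Phys. A* 21, 3801–3813.

Arias-Castro, E. and P. A. Chau (2023). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. *Information and Inference* 12.

Arias-Castro, E., A. Javanmard, and B. Pelletier (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.* 21. arXiv:1810.09569.

Arias-Castro, E. and B. Pelletier (2013). On the convergence of maximum variance unfolding. *J. Mach. Learn. Res.* 14, 1747–1770. arXiv:1209.0016.

Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16, 78–96.

Bernstein, M., V. de Silva, J. Langford, and J. Tenenbaum (2000). Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University.

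Bogovskiĭ, M. E. (1979). Solution of the first boundary value problem for an equation of continuity of an incompressible medium. *Dokl. Akad. Nauk SSSR* 248, 1037–1040.

Connelly, R. (1982). Rigidity and energy. *Invent. Math.* 66, 11–33.

Connelly, R., K. Rybnikov, and S. Volkov (2001). Percolation of the loss of tension in an infinite triangular lattice. *J. Stat. Phys.* 105, 143–171.

Dubin, K., C. Gorski, and M. Michelen (2026). The geometry of the giant component of random geometric graphs. arXiv:2606.01627.

Early, L. and S. Volkov (2026). The loss of tension in an infinite membrane with holes of decaying spatial density. arXiv:2606.17792.

Irving, J. H. and J. G. Kirkwood (1950). The statistical mechanical theory of transport processes. IV. *J. Chem. Phys.* 18, 817–829.

Menshikov, M., K. Rybnikov, and S. Volkov (2002). The loss of tension in an infinite membrane with holes distributed according to a Poisson law. *Adv. Appl. Probab.* 34, 292–312.

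Paprotny, A. and J. Garcke (2012). On a connection between maximum variance unfolding, shortest path problems and Isomap. In *AISTATS*.

Penrose, M. (2003). *Random Geometric Graphs*. Oxford University Press.

Sun, J., S. Boyd, L. Xiao, and P. Diaconis (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review* 48, 681–699.

Tenenbaum, J. B., V. de Silva, and J. C. Langford (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* 290, 2319–2323.

Weinberger, K. Q. and L. K. Saul (2006). An introduction to nonlinear dimensionality reduction by maximum variance unfolding. In *AAAI*, 1683–1686.

Weinberger, K. Q., F. Sha, and L. K. Saul (2004). Learning a kernel matrix for nonlinear dimensionality reduction. In *ICML*.
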